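# Normalized-gradient Momentum with Loss Values Attains the Sharp Minimax Constant for Smooth Convex Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Momentum attacks such as MI-FGSM and clipped normalized-gradient momentum (NGM) divide every gradient by its $L_1$-norm, and so discard its magnitude. We ask how many oracle calls this must cost in unconstrained smooth convex minimization, where the minimax risk for full gradients is known exactly. If each call returns the loss and the normalized gradient, and the optimal value is known, the cost is at most **one call in total**, at every accuracy. If the optimal value is unknown, we attain the sharp bound $(1+o(1))LR^2/T^2$ after $T$ calls, while reading the loss at only $o(T)$ of them. Here $L$ is the smoothness constant and $R$ bounds the initial distance to a minimizer. Both methods treat the missing magnitudes as variables of a convex program. A clipped term in its objective lets one query serve every choice of magnitudes consistent with the observations.

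## 1 Introduction

Gradient-based adversarial attacks seldom use the raw gradient. MI-FGSM (Dong et al., 2018) accumulates $L_1$-normalized gradients and moves along the sign of their sum. The paper *Provable Convergence of Clipped Normalized-gradient Heavy-Ball Momentum for Adversarial Attacks*, cited here as CNGM, argues that the sign discards useful information. It replaces the sign by clipping and establishes an $O(1/\sqrt T)$ rate for convex problems.

Clipped NGM still normalizes each gradient before accumulating it, so it never sees a gradient magnitude. This suggests a question about the operation that CNGM keeps: *how much does normalization itself cost?*

Smooth convex minimization permits a precise answer. With full gradients, the optimized gradient method (OGM) has the smallest possible worst-case error in high dimension (Kim & Fessler, 2016; Drori, 2017). Magnitudes enter OGM in both its gradient step and its momentum weights. If loss values are available, each magnitude can be approximated by a finite difference. This doubles the number of calls and multiplies the error bound by four. We know of no better constant in earlier work when all calls are counted.

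We show that almost all of this overhead can be removed. Our contributions are as follows.

- We give a method, called optimized NGM, that uses normalized gradients, loss values and the optimal value. After any number $T$ of calls its error is at most $LR^2/(T+1)^2$. Its guarantee after $T+1$ calls is strictly better than that of every deterministic full-gradient method after $T$ calls, in high dimension.
- We give a block version that does not know the optimal value. It attains the optimal leading constant although all but $o(T)$ of its calls return only a normalized gradient.

These are results about oracle complexity. Both methods solve auxiliary convex programs between calls.

## 2 Related Work

This section recalls normalized-gradient methods and the exact theory for full gradients.

### 2.1 Normalized gradients and their momentum

Consider
$$\min_{x\in\mathbb R^N} f(x), \tag{1}$$
where $f$ is convex, with minimizer $x^*$ and optimal value $f^*$. We write $\|\cdot\|$ for the Euclidean norm. Without its projection step, clipped NGM is
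$$m_t=\beta_tm_{t-1}+(1-\beta_t)\frac{\nabla f(x_t)}{\|\nabla f(x_t)\|_1},\qquad x_{t+1}=x_t-\alpha_td_tm_t,$$
where $d_t=\min\{\gamma/\|m_t\|,d_{t-1}\}$. All normalizations carry the same information, so we work with $u_t=\nabla f(x_t)/\|\nabla f(x_t)\|$. A method that encounters a zero gradient stops at a minimizer.

Normalized gradient descent has an $O(1/T)$ guarantee on smooth convex problems (Levy, 2017; Orabona, 2023). Scheinberg & Xiong (2026) study optimization from the normal directions of level sets. Richtárik & Mahran (2026) obtain near-optimal rates from comparisons, starting from a method that accumulates unit gradients and minimizes over a ray and a plane at each iteration. Exact minimization over the span of all past gradients attains the OGM bound (Drori & Taylor, 2020). Such searches require further oracle calls at every iteration.

### 2.2 The optimized gradient method

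Define
$$a_1=2,\qquad a_{t+1}=1+\sqrt{1+a_t^2},\qquad A_t=a_t^2/2.$$
Then $a_t\ge t+1$ and $A_{t+1}=A_t+a_{t+1}$. With $g_t=\nabla f(x_t)/L$ and $z_0=x_1$, OGM is
$$y_t=x_t-g_t,\qquad z_t=z_{t-1}-a_tg_t,\qquad x_{t+1}=\frac{A_ty_t+a_{t+1}z_t}{A_{t+1}}. \tag{2}$$
It satisfies $f(y_T)-f^*\le L\|x_1-x^*\|^2/a_T^2$ (Kim & Fessler, 2017). A modified last step makes it exactly optimal in the following sense.

Let $\mathcal R_T^{\rm full}$ be the smallest worst-case error of a deterministic method that makes $T$ calls for values and gradients. The worst case is over convex functions with $L$-Lipschitz gradient and $\|x_1-x^*\|\le R$. For $N\ge T+2$, Kim & Fessler (2016) and Drori (2017) prove
$$\mathcal R_T^{\rm full}=\frac{LR^2}{a_T^2+1+\sqrt{1+2a_T^2}}=(1+o(1))\frac{LR^2}{T^2}. \tag{3}$$
Drori's hard instances are rotations of one function and share its optimal value. Thus (3) also holds when $f^*$ is given.

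Our analysis starts from the potential function of OGM (d'Aspremont et al., 2021) and the interpolation viewpoint of Taylor et al. (2017). Choosing the next query by optimizing over the observed history follows the subgame perfect gradient method of Grimmer et al. (2024), which observes full gradients. The use of a known optimal value to set the scale of a step goes back to Polyak (1969).

## 3 The Proposed Optimized NGM and Its Optimal Convergence

We rescale $f$ so that $L=1$ when describing the algorithms and their proofs.

Suppose that directions $u_j$ have been observed at points $x_j$, for $j$ in a finite set $I$. A *scenario* $\omega=(p,(s_j,f_j)_{j\in I})$ consists of a candidate minimizer $p$, candidate magnitudes $s_j$ and candidate values $f_j$. It determines
$$g_j=s_ju_j,\qquad y_j=x_j-g_j,\qquad F_j=f_j-s_j^2/2.$$
The values and gradients of a $1$-smooth convex function satisfy (Nesterov, 2004, Theorem 2.1.5)
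$$f_i\ge f_j+\langle g_j,x_i-x_j\rangle+\tfrac12\|g_i-g_j\|^2. \tag{4}$$
This is a convex constraint on $\omega$. Expanding the square gives the equivalent form
$$F_i\ge F_j+\langle g_j,y_i-y_j\rangle. \tag{5}$$

Information about the minimizer takes the form of *cuts*. Given $\kappa\in\{0,\frac12\}$ and constants $c_j>0$, these are the convex constraints
$$s_j\ge0,\qquad s_jr_j\ge c_j,\qquad\text{where } r_j=\langle u_j,x_j-p\rangle-\kappa s_j. \tag{6}$$
For $\kappa=\frac12$ and $c_j=f(x_j)-f^*$, the cut is (4) with the point $x_i$ replaced by the minimizer.

The difficulty is that a magnitude may be larger than estimated while the minimizer is also farther away than estimated. These two errors push the query in (2) in the same direction. The slack $s_jr_j-c_j$ can pay for their interaction, but its negative is not convex. We therefore use a clipped concave substitute:
$$\varphi_j=c_j\,\chi\!\left(\sqrt{s_jr_j/c_j}\right),\qquad \chi(\tau)=1-\max\{2-\tau,0\}^2.$$

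**Lemma 3.1.** *The function $\varphi_j$ is concave and differentiable on $\{s_j,r_j>0\}$. Let $\omega$ and $\hat\omega$ satisfy (6), and let $\ell_j$ be the value at $\omega$ of the affine tangent to $\varphi_j$ at $\hat\omega$. Then*
$$0\le\varphi_j(\omega)\le\min\{c_j,\ s_jr_j-c_j\},\qquad \ell_j\ge\min\{c_j,\ (s_j-\hat s_j)(r_j-\hat r_j)\}.$$

Fix a center $o$ and a weight $a>0$, and put $A=a^2/2$. Our potential is the convex function
$$J(\omega)=\tfrac12\|p-o\|^2-\min_{j\in I}\,(AF_j+a\varphi_j). \tag{7}$$
Let $\hat\omega$ minimize $J$ over a convex set $\mathcal K$ of scenarios satisfying (6). Hats denote quantities evaluated at $\hat\omega$.

By the optimality condition for a maximum of differentiable convex functions, there is a probability vector $\lambda$, supported on the indices attaining the minimum in (7) at $\hat\omega$, such that $\hat\omega$ also minimizes
$$J_\lambda(\omega)=\tfrac12\|p-o\|^2-\sum_j\lambda_j(AF_j+a\varphi_j)$$
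over $\mathcal K$. Let $b\ge a$ be the positive root of $b^2-4\kappa b=a^2$, and define
$$\hat y=\sum_j\lambda_j\hat y_j,\qquad \hat x=\frac{A\hat y+b\hat p}{A+b}. \tag{8}$$

The next lemma is the main step. In each scenario, either $\hat x$ makes the full progress of an OGM step, or the old observations already have enough slack to pay for that step.

**Lemma 3.2.** *Let $\omega\in\mathcal K$. Let $(x_+,g_+,f_+)$ be an additional triple satisfying (5) with $j=+$ for every $i\in I$.*

*(i) If $x_+=\hat y$, then $\frac12\|p-o\|^2-Af_+\ge\hat J$.*

*(ii) If $x_+=\hat x$, then at least one of the following holds:*
$$\tfrac12\|p-o\|^2-AF_+\ \ge\ \hat J+b\big(\langle g_+,x_+-p\rangle-2\kappa\|g_+\|^2\big), \tag{9}$$
$$J(\omega)\ \ge\ \hat J+\frac{b+4\kappa}{b-4\kappa}\,ac_j\quad\text{for some }j\in I. \tag{10}$$

The algorithm does not need to know which alternative holds.

---

**Algorithm 1** Optimized NGM

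**Input:** Initial point $x_1$ and optimal value $f^*$.

For $t=1,2,\dots,T$:

1. Observe $u_t$ and $c_t=f(x_t)-f^*$.
2. Let $\mathcal K_t$ consist of the scenarios on $I=\{1,\dots,t\}$ that have $f_j=c_j$, satisfy (4) for all pairs, and satisfy (6) with $\kappa=\frac12$.
3. Minimize (7) over $\mathcal K_t$, with $o=x_1$ and $a=a_t$.
4. Using (8), set $w_t=\hat y$ and $x_{t+1}=\hat x$.

**Output:** $w_T$.

---

The vector $x_1-\hat p$ lies in the span of $u_1,\dots,u_t$. It is a normalized-gradient momentum whose weights are optimized at each step. In particular, step 3 needs at most $2t$ variables.

**Assumption 3.3.** *The function $f:\mathbb R^N\to\mathbb R$ is convex, has a minimizer $x^*$, and has an $L$-Lipschitz gradient, where $L$ is known.*

**Theorem 3.4.** *Let Assumption 3.3 hold. For every $T\ge1$, Algorithm 1 satisfies*
$$f(w_T)-f^*\le\frac{L\|x_1-x^*\|^2}{a_T^2}\le\frac{L\|x_1-x^*\|^2}{(T+1)^2}.$$

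The proofs are in Appendix A.1. The iterates depend on neither the horizon nor a distance bound.

Let $\mathcal R_T^{\rm norm}$ be the minimax risk when $f^*$ is given and each call returns the value and the normalized gradient. Since
$$a_{T+1}^2=a_T^2+2+2\sqrt{1+a_T^2}$$
exceeds the denominator in (3), we obtain the following.

**Corollary 3.5.** *For every $T\ge1$ and $N\ge T+2$,*
$$\mathcal R_{T+1}^{\rm norm}<\mathcal R_T^{\rm full}\le\mathcal R_T^{\rm norm}.$$
*Thus, in high dimension, deleting all gradient magnitudes increases the number of calls needed for any accuracy by at most one.*

A guarantee that requires no distance bound needs some information beyond directions. For $f(x)=\frac L2(x-v)^2$ on the line, a deterministic direction-only method receives the same $T$ answers for all sufficiently large $v$. Its error divided by $L(x_1-v)^2$ then tends to $\frac12$.

## 4 Unknown Optimal Value and Few Loss Evaluations

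We now drop the knowledge of $f^*$ and assume that $R\ge\|x_1-x^*\|$ is given. After translation and rescaling, $L=R=1$ and $x^*$ lies in the unit ball $\mathbb B$.

The cuts are not jointly convex in $f^*$ and the magnitudes. We therefore fix an estimate of the gap during a block of $m$ steps and revise it between blocks. The loss values inside a block become scenario variables.

Put $V(p)=\frac12(\|p\|^2+1/m)$. Between blocks we keep a triple $(w,z,a)$, with $z\in\mathbb B$, such that
$$\frac{a^2}{2}\big(f(w)-f^*\big)+\frac12\|x^*-z\|^2\le V(x^*),\qquad \|w\|\le a^{1/8}. \tag{11}$$
A block starts at $x_0=w$ and uses the parameters
$$A=\frac{a^2}2,\quad a'=a+m-2,\quad A'=\frac{a'^2}2,\quad \eta=a^{-5/4},\quad c=\Big(1-\frac1m\Big)\frac{V(z)}A.$$

Within the block, values are measured relative to $f(w)$. Let $\Gamma_k$ be the set of $(s_j,f_j)_{0\le j\le k}$ that satisfy (4) for all pairs, together with
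$$f_0=0,\qquad s_0\le\eta,\qquad 0\le s_j\le\langle u_j,x_j\rangle+1. \tag{12}$$
Let $\mathcal K_k$ consist of the scenarios in $\mathbb B\times\Gamma_k$ that satisfy (6) with $\kappa=0$ and all $c_j=c$. Both sets are compact and convex.

At the end of the block, let $\Gamma$ be the subset of $\Gamma_{m+1}$ on which $f_{m+1}=f(x_{m+1})-f(w)$. Put $\zeta=\eta\max_{j\le m}\|x_j-w\|$. Define $\mathcal P$ as the set of $(p,\phi)\in\mathbb B\times[0,\infty)$ such that
$$A\phi+\tfrac12\|p-z\|^2\le V(p) \tag{13}$$
and, for some element of $\Gamma$,
$$\langle u_j,x_j-p\rangle\ge0,\qquad s_j\langle u_j,x_j-p\rangle\ge\phi-\zeta\qquad(0\le j\le m). \tag{14}$$
Here $\phi$ is a candidate for $f(w)-f^*$. We will prove that $\mathcal P$ is convex.

---

**Algorithm 2** Block optimized NGM

**Input:** Integers $m\ge3$ and $n\ge1$, and a sufficiently large initial $a$ depending only on $m$.

**Initialization:** Put $K_m=\lceil ma^2/2\rceil$. From the origin, run normalized gradient descent projected onto $\mathbb B$ for $K_m$ calls, with step length $K_m^{-1/2}$. Let $w$ be the queried point of least loss, and let $z=0$.

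Repeat $n$ times:

1. Observe $u_0$, $f(w)$ and $f(w-\eta u_0)$. If $f(w-\eta u_0)\le f(w)-\eta^2/2$, set $(w',z')=(w-\eta u_0,z)$ and go to step 5.
2. For $k=0,\dots,m$, minimize (7) over $\mathcal K_k$ with $o=z$. Set $x_{k+1}=\hat x$ if $k<m$, and $x_{k+1}=\hat y$ if $k=m$. If $\mathcal K_k$ is empty, set $x_{k+1}=w$ instead. Observe $u_{k+1}$, and read the loss only when $k=m$.
3. Let $w'$ be the better of $w$ and $x_{m+1}$.
4. Let $z'$ be the $p$-component of a minimizer of $V(p)-A'\phi$ over $\mathcal P$.
5. Replace $(w,z,a)$ by $(w',z',a')$.

**Output:** $w$.

---

**Theorem 4.1.** *Let Assumption 3.3 hold, and let $R\ge\|x_1-x^*\|$ be known. Algorithm 2 makes at most $K_m+n(m+3)$ calls, reads at most $K_m+3n$ loss values, and satisfies*
$$f(w)-f^*\le\Big(1+\frac1m\Big)\frac{LR^2}{(m-2)^2n^2}.$$
*Consequently, with $T$ calls, of which only $o(T)$ read a loss value, one can guarantee*
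$$f(w)-f^*\le(1+o(1))\frac{LR^2}{T^2},$$
*uniformly in $f$ and in the dimension.*

The proof is in Appendix A.2. By (3), no deterministic method can improve the leading constant, even with full gradients, all loss values and $f^*$.

## 5 Conclusion and Future Work

In high-dimensional smooth convex minimization with loss values, gradient normalization costs at most one oracle call when the optimal value is known. When it is unknown, the optimal leading constant is still attainable, and a vanishing fraction of the loss values suffices.

We have not determined whether the remaining call in Corollary 3.5 is necessary. We have also not determined whether the leading constant survives with no loss values at all. Sharp constants under the box constraints used in adversarial attacks are a further question.

## A Appendix

### A.1 Convergence analysis of optimized NGM

**Proof of Lemma 3.1**

We omit the index $j$. The function $\chi$ is concave, nondecreasing and continuously differentiable. The function $\sqrt{sr}$ is concave on the positive quadrant, and $(s,r)$ is affine in $\omega$. Hence $\varphi$ is concave and differentiable there.

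For $\tau\ge1$ we have $0\le\chi(\tau)\le1$ and $\chi(\tau)\le2(\tau-1)\le\tau^2-1$. This proves the bounds on $\varphi$.

For the tangent, put
$$\hat\tau=\sqrt{\hat s\hat r/c},\qquad \tau=\frac{\hat\tau}2\Big(\frac s{\hat s}+\frac r{\hat r}\Big)\ge\sqrt{sr/c}\ge1.$$
Then $\ell=c\,[\chi(\hat\tau)+\chi'(\hat\tau)(\tau-\hat\tau)]$. If $\hat\tau\ge2$, then $\ell=c$. If $\tau\ge2$, concavity gives $\ell\ge c\chi(\tau)=c$. Otherwise $\chi$ is quadratic between $\hat\tau$ and $\tau$, and
$$\ell=c\,[\chi(\tau)+(\tau-\hat\tau)^2]\ \ge\ \frac{\hat s\hat r}4\Big(\frac{s-\hat s}{\hat s}+\frac{r-\hat r}{\hat r}\Big)^2\ \ge\ (s-\hat s)(r-\hat r).\qquad\square$$

**Proof of Lemma 3.2**

Write
$$e=\hat p-p,\qquad \delta_j=s_j-\hat s_j,\qquad \rho_j=\langle u_j,e\rangle,$$
so that $r_j-\hat r_j=\rho_j-\kappa\delta_j$. Let $\bar F=\sum_j\lambda_jF_j$ and $\bar y=\sum_j\lambda_jy_j$. The vector $D=\hat y-\bar y=\sum_j\lambda_j\delta_ju_j$ satisfies $\|D\|^2\le\sum_j\lambda_j\delta_j^2$.

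We have $J_\lambda(\hat\omega)=\hat J$ and $\langle\nabla J_\lambda(\hat\omega),\omega-\hat\omega\rangle\ge0$. Expanding the quadratic terms of $J_\lambda$ exactly gives
$$\tfrac12\|p-o\|^2-A\bar F\ \ge\ \hat J+\tfrac12\|e\|^2+\sum_j\lambda_j\Big(\frac A2\delta_j^2+a\ell_j\Big). \tag{15}$$
Since $\ell_j\ge\varphi_j\ge0$, it follows that
$$J(\omega)\ge J_\lambda(\omega)\ge\hat J+\tfrac12\|e\|^2. \tag{16}$$
Averaging (5) for the additional triple gives
$$\bar F-F_+\ge\langle g_+,\bar y-x_+\rangle+\|g_+\|^2. \tag{17}$$

*(i)* If $x_+=\hat y$, then (17) yields
$$\bar F\ge f_+-\langle g_+,D\rangle+\tfrac12\|g_+\|^2\ge f_+-\tfrac12\|D\|^2.$$
Substitution in (15) proves the claim.

*(ii)* If $x_+=\hat x$, put $E=e+(A/b)D$. By (8),
$$A(\bar y-x_+)=b(x_+-p)-bE.$$
Multiply (17) by $A$. Using $b\langle g_+,E\rangle\le\frac{b^2}2\|g_+\|^2+\frac12\|E\|^2$ and $A=b^2/2-2\kappa b$, we obtain
$$A(\bar F-F_+)\ge b\big(\langle g_+,x_+-p\rangle-2\kappa\|g_+\|^2\big)-\tfrac12\|E\|^2. \tag{18}$$
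Moreover,
$$\tfrac12\|E\|^2\le\tfrac12\|e\|^2+\sum_j\lambda_j\Big(\frac Ab\delta_j\rho_j+\frac{A^2}{2b^2}\delta_j^2\Big),\qquad \frac A2-\frac{A^2}{2b^2}=\frac A4+\frac{A\kappa}b.$$
Adding (15) and (18) therefore proves (9) whenever $a\ell_j\ge\xi_j$ for every $j$, where
$$\xi_j=\frac Ab\,\delta_j(r_j-\hat r_j)-\frac A4\delta_j^2.$$

Suppose instead that $a\ell_j<\xi_j$ for some $j$. Since $\ell_j\ge0$ and $A/b\le a/2$, we have $\ell_j<\delta_j(r_j-\hat r_j)$. Lemma 3.1 then forces $\ell_j\ge c_j$. Maximizing a quadratic over $\delta_j$ gives
$$ac_j<\xi_j=\frac Ab\delta_j\rho_j-A\Big(\frac14+\frac\kappa b\Big)\delta_j^2\le\frac{A\rho_j^2}{b^2+4\kappa b}\le\frac{b-4\kappa}{b+4\kappa}\cdot\frac{\|e\|^2}2.$$
Together with (16), this proves (10). $\square$

**Proof of Theorem 3.4**

We may assume $f^*=0$ and that no queried gradient vanishes, so every $c_j$ is positive. Let $J_t$ be the potential at iteration $t$.

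The closed convex set $\mathcal K_t$ contains the true scenario, in which $p=x^*$ and $s_j=\|\nabla f(x_j)\|$. On $\mathcal K_t$, the function $J_t-\frac12\|p-x_1\|^2$ is bounded below, and $s_j\le2\|x_j-p\|$. Thus $J_t$ has compact sublevel sets on $\mathcal K_t$ and attains its minimum.

We prove by induction that $J_t\ge0$ on $\mathcal K_t$. For $t=1$ we have $A_1=a_1=2$, and Lemma 3.1 gives
$$2F_1+2\varphi_1\le2\langle g_1,x_1-p\rangle-2s_1^2\le\tfrac12\|p-x_1\|^2.$$

Suppose the claim holds at time $t$, and take a scenario in $\mathcal K_{t+1}$. Its restriction to the first $t$ indices lies in $\mathcal K_t$. Apply Lemma 3.2(ii) with $a=a_t$, $A=A_t$, $b=a_{t+1}$ and $\hat J\ge0$.

If (9) holds, then
$$\tfrac12\|p-x_1\|^2-AF_{t+1}\ge b\,(s_{t+1}r_{t+1}-c_{t+1}+F_{t+1})\ge b\,(\varphi_{t+1}+F_{t+1}).$$
Since $A+b=A_{t+1}$, this gives $J_{t+1}\ge0$.

If (10) holds for an index $j$, let $i$ attain $H=\min_{i\le t}(AF_i+a\varphi_i)$. Then $H\le(A+a)c_j$. Since $b(b-2)=2A$ and $b\ge a$,
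$$\frac{b+2}{b-2}\,a=\frac bA\cdot\frac{a(b+2)}2\ge\frac bA(A+a).$$
Hence (10) gives $\frac12\|p-x_1\|^2-H\ge(b/A)H$. Therefore
$$\tfrac12\|p-x_1\|^2\ge\frac{A_{t+1}}AH=A_{t+1}F_i+\frac{b^2}a\varphi_i\ge A_{t+1}F_i+b\varphi_i,$$
and again $J_{t+1}\ge0$. This completes the induction.

Finally, apply Lemma 3.2(i) at time $T$ to the true scenario and the true value and gradient at $w_T$. It gives $A_Tf(w_T)\le\frac12\|x^*-x_1\|^2$. $\square$

### A.2 Convergence analysis of block optimized NGM

**Proof of Theorem 4.1**

We show that (11) holds initially and is preserved by every block. In Steps 1–6, $m$ is fixed and asymptotic notation refers to $a\to\infty$. All estimates are uniform in $f$, the dimension and the history. One sufficiently large initial $a$ therefore works for all blocks. We use repeatedly that $V$ is $1$-Lipschitz on $\mathbb B$, with values in $[1/(2m),1]$.

*Step 1: initialization.* Let $v_k$ be the initial iterates, with normalized gradients $q_k$. Nonexpansiveness of the projection gives
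$$\|v_{k+1}-x^*\|^2\le\|v_k-x^*\|^2-2K_m^{-1/2}\langle q_k,v_k-x^*\rangle+K_m^{-1}.$$
After summing, some $d=\langle q_k,v_k-x^*\rangle$ lies in $[0,K_m^{-1/2}]$. Writing $s=\|\nabla f(v_k)\|$, inequality (4) gives
$$f(v_k)-f^*\le sd-s^2/2\le d^2/2\le1/(2K_m).$$
Thus (11) holds with $z=0$.

*Step 2: the descent test.* By (11), $f(w)-f^*\le1/A$. If the test in step 1 of the algorithm succeeds, then
$$A'(f(w')-f^*)-A(f(w)-f^*)\le\frac{A'-A}A-\frac{A'\eta^2}2\le O(a^{-1})-\tfrac14a^{-1/2}\le0.$$
Also $\|w'\|\le a^{1/8}+\eta\le a'^{1/8}$. Hence (11) is preserved.

Assume from now on that the test fails. Smoothness gives
$$f(w-\eta u_0)\le f(w)-\eta\|\nabla f(w)\|+\eta^2/2,$$
so $\|\nabla f(w)\|<\eta$. Adding the two inequalities (4) between $x_j$ and $x^*$ gives $\|\nabla f(x_j)\|\le\langle u_j,x_j-x^*\rangle$. The true magnitudes and relative values therefore satisfy (12) and belong to $\Gamma$.

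*Step 3: the block stays close to $w$.* For any element of $\Gamma_k$, adding (5) for the pairs $(0,j)$ and $(j,0)$ gives $\langle g_j-g_0,y_j-y_0\rangle\ge0$. These two vectors sum to $x_j-w$, so each has norm at most $\|x_j-w\|$. Since $s_0\le\eta$,
$$\max\{\|y_j-w\|,\ s_j\}\le\|x_j-w\|+\eta.$$
Here $b=a$, so (8) implies
$$\|x_{k+1}-w\|\le\max_{j\le k}\|x_j-w\|+\eta+\frac2a(1+\|w\|).$$
Thus all $\|x_j-w\|$ and all feasible $s_j$ are $O(a^{-7/8})$. In particular,
$$\zeta=O(a^{-17/8})=o\big(V(z)/A\big). \tag{19}$$

By (12), $\|y_j\|^2\le\|x_j\|^2+2s_j$. Each new point is either $w$ or a convex combination of such points $y_j$ and a point of $\mathbb B$. Hence
$$\|w'\|^2\le a^{1/4}+O(a^{-7/8})\le a'^{1/4},$$
because $a'^{1/4}-a^{1/4}$ has order $a^{-3/4}$. This preserves the second part of (11).

*Step 4: progress inside the block.* Put $\Delta=f(w)-f(w')\ge0$. We claim that, if $p\in\mathbb B$ and some element of $\Gamma$ satisfy $s_j\langle u_j,x_j-p\rangle\ge c$ for all $j\le m$, then
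$$\tfrac12\|p-z\|^2+A\Delta\ge(m-1)ac. \tag{20}$$

Under this hypothesis $\mathcal K_0,\dots,\mathcal K_m$ are nonempty. Let $\hat J_k$ be the minimum of the potential on $\mathcal K_k$. Since $F_0\le0$ and $\varphi_0\le c$, we have $\hat J_0\ge-ac$.

For $k<m$ and a scenario in $\mathcal K_{k+1}$, apply Lemma 3.2(ii) with $\kappa=0$ and $b=a$. Alternative (9) gives
$$\tfrac12\|p-z\|^2-AF_{k+1}\ge\hat J_k+as_{k+1}r_{k+1}\ge\hat J_k+a(c+\varphi_{k+1}).$$
Alternative (10) says that the potential is at least $\hat J_k+ac$ before the new index is added, and adding an index cannot decrease (7). In both cases the new potential is at least $\hat J_k+ac$.

Thus $\hat J_m\ge(m-1)ac$. Lemma 3.2(i) and $\Delta\ge-f_{m+1}$ now give (20).

*Step 5: convexity of $\mathcal P$.* Consider the set
$$\mathcal U=\{(d,\theta)\in[0,\infty)^{m+1}\times\mathbb R:\ \text{some element of }\Gamma\text{ has }s_jd_j\ge\theta\text{ for }0\le j\le m\}.$$
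It is invariant under positive scaling, and it is closed because $\Gamma$ is compact.

To see that it is closed under addition, take $(d,\theta)$ and $(d',\theta')$ with witnesses $s$ and $s'$. If $\theta\le0$, then $s'$ is a witness for the sum. The case $\theta'\le0$ is symmetric. If both are positive, the Cauchy–Schwarz inequality gives
$$(\theta s_j+\theta's_j')(d_j+d_j')\ge(\theta s_j+\theta's_j')\Big(\frac\theta{s_j}+\frac{\theta'}{s_j'}\Big)\ge(\theta+\theta')^2.$$
The convex combination of the two witnesses with weights proportional to $\theta$ and $\theta'$ lies in $\Gamma$ and is a witness for the sum. So $\mathcal U$ is convex.

Condition (14) defines an affine preimage of $\mathcal U$. Condition (13) is affine, since the terms $\frac12\|p\|^2$ cancel, and it implies $\phi\le1/A$. Hence $\mathcal P$ is compact and convex.

It contains $(x^*,f(w)-f^*)$. Indeed, convexity and $\|\nabla f(w)\|<\eta$ give
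$$\langle\nabla f(x_j),x_j-x^*\rangle\ge f(x_j)-f^*\ge\max\{0,\ f(w)-f^*-\zeta\}.$$

*Step 6: renewal of the invariant.* We claim that
$$V(p)\ge A'(\phi-\Delta)\qquad\text{on }\mathcal P. \tag{21}$$
Suppose that some $(p,\phi)\in\mathcal P$ violates (21). By (13),
$$\tfrac12\|p-z\|^2+A\Delta<(A'-A)\phi,\qquad A\phi\le V(p)<A'\phi. \tag{22}$$
Since $\phi\le1/A$, the first inequality gives $\|p-z\|=O(a^{-1/2})$. The second then gives $\phi=(1+o(1))V(z)/A$. By (19), $\phi-\zeta\ge c$ for large $a$, so (20) applies.

Combining (20) and (22), and dividing by $aV(z)/A$, yields
$$m-2+\frac1m=\frac{(m-1)^2}m<(1+o(1))(m-2).$$
This is false for large $a$, which proves (21).

The function $V(p)-A'(\phi-\Delta)$ is $\frac12\|p\|^2$ plus an affine function. Its minimum on the convex set $\mathcal P$ is nonnegative and is attained with $p=z'$. First-order optimality, applied at the point $(x^*,f(w)-f^*)$, gives
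$$V(x^*)-A'\big(f(w')-f^*\big)\ge\tfrac12\|x^*-z'\|^2.$$
Thus (11) is preserved.

*Step 7: counting calls.* Each block uses at most $m+3$ calls and three loss values. After $n$ blocks, $a\ge n(m-2)$, and (11) gives
$$f(w)-f^*\le\frac{2V(x^*)}{a^2}\le\frac{1+1/m}{(m-2)^2n^2}.$$

For a budget of $T$ calls, let $m=m(T)$ tend to infinity slowly enough that $K_m+m\le\sqrt T$, and take $n=\lfloor(T-K_m)/(m+3)\rfloor$. Then $(m-2)n=(1-o(1))T$ and $K_m+3n=o(T)$. Undoing the rescaling completes the proof. $\square$
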